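# Failure of Local Acceleration for Proximal Newton Methods under a Norm Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-smooth (Proximal) Newton method for strongly convex integral functionals whose second derivative jumps across a surface in the space of gradients. This class includes von Mises plasticity with hardening, where the method is the return mapping algorithm with consistent tangent. The method is locally superlinear on every fixed mesh, but a norm gap has prevented a proof in function space. We show that the function space statement is false. There are $C^\infty$ data, and starting points arbitrarily close to the solution in $C^\infty$, for which all full steps are accepted and convergence is exactly linear. For the scalar model problem the obstruction is present at every bounded load, with a rate that tends to one as the stiffness grows.

## 1. Introduction

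This paper asks whether the Proximal Newton method of Pötzl, Schiela and Jaap [15, 16] remains superlinearly convergent when a non-smooth law acts on the gradient of the unknown. On $X=H^1_0(\Omega,\mathbb R^m)$ we minimize $F=f+g$, where

$$
f(u)=\int_\Omega W(\nabla u)\,dx-\langle\rho,u\rangle,\qquad g(u)=c\int_\Omega|u|_1\,dx,\qquad
W(\xi)=\tfrac12L\xi:\xi+\tfrac\kappa2\max(|\Pi\xi|-1,0)^2 .
$$

Two instances are of particular interest.

- **(M)** $L=\Pi=\mathrm{id}$ and $\kappa>-1$. For $\kappa=2\alpha>0$ this is the model problem of [16, Section 6] without its smooth nonlinear term of order zero. For $\kappa<0$ and $m=1$ it describes elastoplastic antiplane shear.
- **(P)** $m=d$, $L$ is an isotropic elasticity tensor with Lamé constants $\lambda_L,\mu_L$ and positive shear and bulk moduli, $\Pi=\operatorname{dev}\operatorname{sym}$, and $-2\mu_L<\kappa<0$. This is a load step of von Mises plasticity with linear hardening. Newton's method is then the algorithm of Simo and Taylor [18].

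Superlinear convergence is proved in [16] under the assumption that $f'$ is semi-smooth. The theory of superposition operators provides this property only from $L^p$ to $L^q$ with $p>q$, cf. [9, 20], and no Sobolev embedding bridges this gap for $\nabla u$. The authors of [16] point out that their model problem is therefore not covered, although their computations display local acceleration.

The situation in plasticity is the same. Fast local convergence is known after discretization [3, 8, 17]. In function space it has been obtained under additional regularity hypotheses [8] or after regularizing the problem [7, 10]. The recent method of [2] is likewise justified on the discrete level. For obstacle and Signorini problems, Papadopoulos and Hintermüller [14] document and analyze the growth of iteration counts under refinement. Those problems have hard constraints, whereas our $f$ is strongly convex with Lipschitz derivative.

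The lack of semi-smoothness only shows that a single step can be poor. It leaves open that the iteration regularizes itself, that several steps together are superlinear, or that smooth data help. To our knowledge these questions have not been decided. We obtain three results.

1. For (M) and (P), in every dimension $d\ge2$, the method converges exactly linearly for suitable $C^\infty$ data and $C^\infty$-close starting points (Theorem 3.3). Mesh-independent superlinear convergence fails as a consequence (Corollary 5.1).
2. For scalar (M) and *every* bounded load, there are starting points arbitrarily close to the solution at which $k$ steps reduce the error only by a factor close to $\theta^k$. Here $\theta=\theta(\kappa,d)>0$, and $\theta\to1$ as $\kappa\to\infty$ (Theorem 4.3).
3. For scalar (M) in the plane with $c=0$ and *every* smooth load, either the method is not even locally linearly convergent, or single Newton sequences with rate at least $\theta$ start arbitrarily close to the solution (Theorem 4.4).

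The tools are classical: Eshelby's inclusion [5], laminates [13], and gradient estimates for composite media [12].

We now fix the standing assumptions. The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded and has smooth boundary; in case (M) it may also be a box. We write $\|u\|=\|\nabla u\|_{L^2}$. We assume $c\ge0$, $\kappa\ne0$, that $\Pi$ is an orthogonal projection on $\mathbb R^{m\times d}$, and that $L$ is symmetric. Both $L$ and $L+\kappa\Pi$ are positive on rank-one matrices. With $\nu(\xi)=\Pi\xi/|\Pi\xi|$, the generalized Hessian of $W$ is

$$
H(\xi)=L+\kappa\beta P(\xi),\qquad P(\xi)=\nu\otimes\nu+(1-|\Pi\xi|^{-1})(\Pi-\nu\otimes\nu).
$$

The *weight* $\beta$ equals $1$ if $|\Pi\xi|>1$ and $0$ if $|\Pi\xi|<1$. Where $|\Pi\xi|=1$, it is chosen measurably in $[0,1]$ by an arbitrary fixed rule. All our theorems hold for every such rule.

We have $H\ge L+\min(\kappa,0)\Pi$. By Plancherel's theorem the forms $H_u(v,v)=\int H(\nabla u)\nabla v:\nabla v$ are uniformly coercive, and $F$ has a unique minimizer $u_*$. The Newton map is $\mathcal N(u)=u+\delta u$, where $\delta u$ minimizes

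$$
\lambda_u(\delta u)=f'(u)\delta u+\tfrac12H_u(\delta u,\delta u)+g(u+\delta u)-g(u).
$$

The globalization of [16] accepts this full step if, for a prescribed $\gamma\in(0,1)$,

$$
F(u+\delta u)-F(u)\le\gamma\,\lambda_u(\delta u).\tag{1.1}
$$

Section 2 collects auxiliary estimates. Section 3 treats smooth data, Section 4 arbitrary loads, and Section 5 discretizations. Section 6 states what remains open.

## 2. Newton Steps and their Properties

### 2.1. Representation via Linearized Fluxes

Since $P(\xi)\xi=|\Pi\xi|\,\nu(\xi)$, the flux linearized at $\xi$ is

$$
\Sigma(\xi,G):=W'(\xi)+H(\xi)(G-\xi)=LG+\kappa\beta\big(P(\xi)G-\nu(\xi)\big).\tag{2.1}
$$

It satisfies $|\Sigma(\xi,G)|\le C(1+|G|)$ and is continuous in $\xi$ wherever $|\Pi\xi|\neq1$. We call $\{|\Pi\nabla u|>1\}$ the *active set* of $u$, and we call $u$ *regular* if $\{|\Pi\nabla u|=1\}$ is a null set.

**Lemma 2.1.** *For $u,v\in X$ and $\mu\in\partial g(v)$,*

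$$
\|\mathcal N(u)-v\|\le C\,\|\rho+\operatorname{div}\Sigma(\nabla u,\nabla v)-\mu\|_{X^*}.
$$

*Proof.* The iterate satisfies $\rho+\operatorname{div}\Sigma(\nabla u,\nabla\mathcal N(u))\in\partial g(\mathcal N(u))$. Test with $\mathcal N(u)-v$ and use the monotonicity of $\partial g$ and the coercivity of $H_u$. ∎

### 2.2. Auxiliary Estimates

Fix a matrix $n=\Pi n$ with $|n|=1$. For every matrix $G$,

$$
|\Pi(n+G)|^2\le1+2\,n:G+|G|^2.\tag{2.2}
$$

The next lemma lets us cut off $x\mapsto nx$ without creating an active set.

**Lemma 2.2.** *Let $\sigma:(0,\infty)\to[0,1]$ be smooth and non-decreasing, and put $b(x)=\sigma(|x|)^2nx$. Then $n:\nabla b\ge\sigma^2$ and $|\nabla b|\le\sigma(\sigma+2|x|\sigma')$. If $r\sigma'(r)\le\frac1{10}$ for all $r$, then $|\Pi(n-\nabla b)|^2\le1-\sigma^2/2$.*

*Proof.* We have $\nabla b=\sigma^2n+2\sigma\sigma'|x|^{-1}nx\otimes x$ and $n:(nx\otimes x)=|nx|^2$. The last claim follows from (2.2). ∎

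Define the acoustic tensor by $\mathbb A(\omega)a\cdot a=L(a\otimes\omega):(a\otimes\omega)$, and put

$$
p(\omega)=n\omega\cdot\mathbb A(\omega)^{-1}n\omega,\qquad|\omega|=1 .
$$

The matrix $\mathbb A(\omega)+\kappa\,n\omega\otimes n\omega$ is positive definite, so $1+\kappa p>0$. In Section 3 we assume:

**(N)** The matrix $n$ can be chosen such that $p$ is not constant.

For (M), the choice $n=e_1\otimes e_1$ gives $p=\omega_1^2$. For (P), take $n=(e_1\otimes e_2+e_2\otimes e_1)/\sqrt2$. Then $2p$ equals $1/\mu_L$ at $e_1$ and $1/(\lambda_L+2\mu_L)$ at $(e_1+e_2)/\sqrt2$. So (N) holds in both cases.

For $q\in L^2(\mathbb R^d,\mathbb R^{m\times d})$, let $\Gamma q=\nabla z\in L^2$, where $\operatorname{div}L\nabla z=\operatorname{div}q$. The operator $\Gamma$ has a smooth, even, $0$-homogeneous symbol. By [19, Chapter III], it is the sum of multiplication by the spherical mean of the symbol and a principal value convolution with a kernel $\mathcal J$. This kernel is even, homogeneous of degree $-d$, and has spherical mean zero. By ellipticity it is analytic away from the origin.

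We write $J=n:\mathcal Jn$ and let $\bar p$ be the mean of $p$. Under (N), the kernel $J$ is not identically zero, so it takes both signs.

We use the following case of [12, Theorem 1.1].

**(LN)** Let $S\subset B_2$ be a $C^2$ domain. Let $\operatorname{div}(M\nabla z)=\operatorname{div}h$ in $B_4$, where $M$ is coercive on $H^1_0(B_4)$ and $M,h$ are $C^1$ up to the boundary on either side of $\partial S$. Then $\nabla z$ is Hölder continuous on $S$ and on $B_3\setminus\bar S$. Its Hölder norms are bounded in terms of $\|\nabla z\|_{L^2(B_4)}$, the coercivity constant, and the stated norms of $S$, $M$ and $h$.

**Lemma 2.3.** *Let $\nabla Z=\kappa(1+\kappa\bar p)^{-1}\Gamma(1_{B_1}n)$. Then*

$$
\operatorname{div}\big((L+\kappa1_{B_1}n\otimes n)\nabla Z\big)=\operatorname{div}(\kappa1_{B_1}n),
$$

*and there is $\delta\in(0,\frac14)$ such that $n:\nabla Z\le1-3\delta$ a.e. in $B_{1+3\delta}$.*

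*Proof.* For $x\in B_1$, let $R(\omega)$ be the distance from $x$ to $\partial B_1$ in direction $\omega$. Then $R(\omega)R(-\omega)=1-|x|^2$. Hence the principal value $\int_{|\omega|=1}\mathcal J(\omega)\log R(\omega)\,d\omega$ vanishes. Inside the ball we obtain

$$
n:\nabla Z=1-\frac1{1+\kappa\bar p}<1,
$$

and this gives the equation.

By (LN), $\nabla Z$ is continuous up to $\partial B_1$ from both sides. At $\omega\in\partial B_1$, the outer trace exceeds the inner one by some $a\otimes\omega$. Continuity of the normal flux gives $\mathbb A(\omega)a=-\kappa(1+\kappa\bar p)^{-1}n\omega$. The outer trace of $n:\nabla Z$ is therefore

$$
1-\frac{1+\kappa p(\omega)}{1+\kappa\bar p}<1 .
$$

The claim follows by continuity. ∎

## 3. Linear Convergence for Smooth Data

In this section $c=0$, condition (N) holds, and $\bar B_{R_0}\subset\Omega$.

The idea is as follows. If an iterate is wrongly active on a small ball, Lemma 2.3 shows that the next step corrects this. The correction has a far field with kernel $J$, which can activate a second ball. We arrange infinitely many balls so that each one activates its successor and no other.

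### 3.1. A Chain of Inclusions

Put $\ell_k=k^{-2}$.

**Lemma 3.1.** *There are $c_0>0$ and points $x_k\to x_\infty:=0$ such that, for all large $k$,*

$$
|x_k|-|x_{k+1}|\ge c_0\ell_k,\qquad|x_k-x_{k+1}|\le2\ell_k,\tag{3.1}
$$

$$
|x_j-x_k|^d\,\kappa J(x_j-x_k)\ \begin{cases}\ge c_0,&j=k+1,\\ \le-c_0,&k+2\le j\le\infty.\end{cases}\tag{3.2}
$$

*Proof.* Choose a plane on which $\kappa J$ takes both signs. On its unit circle, $\kappa J$ is even and has finitely many zeros. So there is a closed arc of length in $(0,\pi)$ on which $\kappa J\le0$, with $\kappa J>0$ just beyond both endpoints. Take unit vectors $a,b$ slightly beyond these endpoints, such that $ta+b$ points into the arc for all $t\in[\frac13,3]$.

The set $T=\{1\}\cup\{(1+1/i)^{\pm1}:i\in\mathbb N\}$ is compact and countable. After multiplying $b$ by a suitable factor close to one, we therefore have $\kappa J(ta+b)<0$ for all $t\in T$. We still have $a\cdot(a+b)>0$ and $b\cdot(a+b)>0$.

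Let $x_k=\sum_{i\ge k}\ell_id_i$, where $d_i$ alternates between $a$ and $b$. For $k+2\le j\le\infty$, the vector $x_k-x_j$ is a positive multiple of $t_{kj}a+b$. We claim that $\operatorname{dist}(t_{kj},T)\to0$ as $k\to\infty$, uniformly in $j$. For bounded $j-k$, this follows from $\ell_{k+1}/\ell_k\to1$. For $j-k\to\infty$, the coefficients of $a$ and $b$ differ by at most $\ell_k$, while their sum divided by $\ell_k$ tends to infinity.

This proves (3.2). Since the direction of $x_k$ tends to that of $a+b$, (3.1) follows as well. ∎

In particular, $c_0/k\le|x_k|\le4/k$. For a small $\varepsilon>0$ and $k\ge k_0$, set

$$
r_k=\varepsilon\ell_k,\qquad D_k=B(x_k,3r_k),\qquad\hat D_k=B(x_k,c_0\ell_k/4).
$$

Near $x_k$ we use the variable $y=(x-x_k)/r_k$. Constants $C$ do not depend on $\varepsilon$, $k_0$ or $k$. The symbol $o(1)$ denotes quantities that can be made small, uniformly in $k\ge k_0$, by choosing first $\varepsilon$ small and then $k_0$ large.

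### 3.2. The Error Recursion

We construct the errors first and the solution afterwards. Fix a polynomial vector field $w$ with $n:\nabla w(y)=1-|y|^2$. Suppose that $E_k$ is smooth on $\hat D_k$ and satisfies

$$
0<t_k:=n:\nabla E_k(x_k)\le e^{-3k},\qquad|\nabla^{i+1}E_k|\le M_i\,t_k\,\ell_k^{-i}\ \text{ on }\hat D_k\quad(i\ge0).\tag{3.3}
$$

We start with $E_{k_0}(x)=e^{-3k_0}nx$. Put

$$
\xi_k=n+t_k^2(\nabla w)(y),\qquad A_k=\{x:|y|<1+\delta,\ |\Pi\xi_k|>1\}.
$$

We have $|\Pi\xi_k|^2=1+2t_k^2(1-|y|^2)+t_k^4|\Pi\nabla w|^2$. Hence $A_k=x_k+r_kS_k$, where $S_k$ is a smooth domain that is $o(1)$-close to $B_1$ in $C^2$. Define $E_{k+1}\in X$ by

$$
\operatorname{div}\big((L+\kappa1_{A_k}P(\xi_k))\nabla E_{k+1}\big)=\operatorname{div}\Big(\kappa1_{A_k}\big[P(\xi_k)\nabla E_k-(|\Pi\xi_k|-1)\nu(\xi_k)\big]\Big).\tag{3.4}
$$

**Lemma 3.2.** *There are constants $M_i$, independent of $\varepsilon$ and $k_0$, such that for small $\varepsilon$ and large $k_0$, condition (3.3) holds for all $k\ge k_0$. Moreover:*

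a) $|\nabla E_{k+1}(x)|\le Ct_k\min\{1,(r_k/|x-x_k|)^d\}$ *in* $\Omega$.

b) $n:\nabla E_{k+1}\le(1-2\delta)t_k$ *in* $B(x_k,(1+2\delta)r_k)$.

c) $n:\nabla E_{k+1}+2|\nabla E_{k+1}|^2\le0$ *in* $B(0,|x_{k^2}|)$ *and in every* $D_j$ *with* $j\ge k+2$.

d) $C^{-1}\varepsilon^d\le t_{k+1}/t_k\le C\varepsilon^d$ *and* $C^{-1}\le\|E_{k+1}\|/(t_kr_k^{d/2})\le C$.

*Proof.* Assume (3.3) for $k$. The rescaled function $z(y)=E_{k+1}(x)/(r_kt_k)$ solves

$$
\operatorname{div}\big((L+\kappa1_{S_k}P)\nabla z\big)=\operatorname{div}(\kappa1_{S_k}h),
$$

where $P=n\otimes n+o(1)$ and $h=n+o(1)$ in $C^1(\bar S_k)$. The constants $M_0,M_1$ enter only through these $o(1)$ terms.

The rescaled domains exhaust $\mathbb R^d$. Comparing $z$ with compactly supported approximations of $Z$, coercivity gives $\|\nabla z-\nabla Z\|_{L^2(\mathbb R^d)}=o(1)$. This proves the norm estimate in d).

By (LN), $\nabla z$ is uniformly bounded and uniformly Hölder continuous in $B_3$ on both sides of $\partial S_k$. If b) failed at a point, then $n:\nabla z$ would exceed $1-\frac52\delta$ on a subset of $B_{1+3\delta}$ of measure at least $C^{-1}$. This contradicts Lemma 2.3 and the $L^2$ estimate.

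For the far field, write (3.4) as $\operatorname{div}L\nabla E_{k+1}=\operatorname{div}q$, where $q=t_k\kappa1_{S_k}(h-P\nabla z)$. Then $\|q\|_{L^1}\le Ct_kr_k^d$ and

$$
\int q\,dx=t_kr_k^d\,(c_*\kappa n+o(1)),\qquad c_*=\frac{|B_1|}{1+\kappa\bar p}>0 .
$$

The function $E_{k+1}$ differs from the whole-space potential of $q$ by a solution of the homogeneous system whose $H^1$ norm is at most $C\|q\|_{L^1}$. Interior and boundary estimates, with odd reflection in the case of a box, give $|\nabla E_{k+1}-\Gamma q|\le C\|q\|_{L^1}$ in $\Omega$. This proves a).

For $|x|\le8/k$ and $|x-x_k|\ge c_0\ell_k/2$, the same representation yields

$$
n:\nabla E_{k+1}(x)=t_kr_k^d\big(c_*\kappa J(x-x_k)+o(1)|x-x_k|^{-d}\big).
$$

Taking $x=x_{k+1}$ and using (3.2) completes d).

Every point $x$ in c) satisfies $|x-x_j|=o(1)|x_j-x_k|$ for some $k+2\le j\le\infty$. Thus (3.2) and a) give $n:\nabla E_{k+1}(x)\le-C^{-1}|\nabla E_{k+1}(x)|$. Since $|\nabla E_{k+1}|=o(1)$, this proves c).

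Finally, on $B(x_{k+1},c_0\ell_k/2)$ the function $E_{k+1}$ solves the homogeneous system, and $|\nabla E_{k+1}|\le Ct_k\varepsilon^d\le Ct_{k+1}$. Interior estimates give the derivative bounds in (3.3) for $k+1$, with constants that do not depend on those assumed for $k$. We take these, enlarged to be at least one, as the $M_i$. Choosing $C\varepsilon^d\le e^{-3}$ closes the induction. ∎

### 3.3. Construction of the Solution

**Theorem 3.3.** *Let $c=0$, assume (N), and let $\gamma,\Theta\in(0,1)$. Then there are a load $\rho\in C_c^\infty$ with solution $u_*\in C_c^\infty$, a number $\theta_0>0$, and a sequence of starting points in $C_c^\infty\setminus\{u_*\}$ converging to $u_*$ uniformly with all derivatives, such that:*

a) *$|\Pi\nabla u_*|<1$ everywhere except at one point.*

b) *From each of these starting points, all Newton iterates are regular and*

$$
\theta_0\|u_i-u_*\|\le\|u_{i+1}-u_*\|\le\Theta\|u_i-u_*\|\qquad\text{for all }i\ge0 .
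$$

c) *Every step satisfies the sufficient decrease criterion (1.1).*

*Proof.* **Step 1: a background function.** For large $k_0$, (3.1) allows us to choose a smooth non-decreasing $\sigma$ with $r\sigma'\le\frac1{10}$, with $\sigma=1$ on $[R_0,\infty)$, and with

$$
\sigma(r)=\sigma_j:=e^{-\sqrt j}\quad\text{for }\big|r-|x_j|\big|\le c_0\ell_j/4 .
$$

The transitions between these plateaus have length at least $c_0\ell_j/2$, so $\sigma$ can be taken flat at $0$. Let $\varsigma$ be smooth and non-decreasing, with $\varsigma=0$ on $[0,1+\delta]$ and $\varsigma=1$ on $[1+2\delta,\infty)$. Define $\bar u=nx-b$, where

$$
\begin{aligned}
b&=\sigma(|x|)^2nx,&\psi&=\sigma(|x|)^2&&\text{outside all }D_j,\\
b&=\sigma_j^2\big(nx_j+\varsigma(|y|)^2n(x-x_j)\big),&\psi&=\sigma_j^2\varsigma(|y|)^2&&\text{in }D_j .
\end{aligned}
$$

Then $\bar u\in C_c^\infty$. By Lemma 2.2 we have $n:\nabla b\ge\psi$ everywhere, and $2|\nabla b|^2\le\psi$ wherever $\sigma\le\frac12$. Hence, for every $v$,

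$$
|\Pi\nabla(\bar u+v)|^2\le1-\psi+2\,n:\nabla v+2|\nabla v|^2\quad\text{where }\sigma\le\tfrac12 .\tag{3.5}
$$

Lemma 2.2 also gives

$$
|\Pi\nabla\bar u|\le1-\psi/4\quad\text{outside all }D_j.\tag{3.6}
$$

**Step 2: the solution.** Take $\zeta\in C_c^\infty(B_3)$ with $\zeta=1$ on $B_2$, and set

$$
v_j=\zeta(y)\big(t_j^2r_jw(y)-E_j(x)+E_j(x_j)\big),\qquad u_*=\bar u+\sum_{j\ge k_0}v_j .
$$

Since $t_j$ decays exponentially and $r_j$ only polynomially, (3.3) shows that $u_*\in C_c^\infty$. Moreover,

$$
|\nabla v_j|\le Ct_j,\qquad n:\nabla v_j=-(1+o(1))\,t_j\ \text{ for }|y|\le2 .\tag{3.7}
$$

For $|y|\ge1+2\delta$ we have $\psi=\sigma_j^2$ and $t_j=o(1)\sigma_j^2$. Together with (3.7), this yields

$$
-\psi+2\,n:\nabla v_j+4|\nabla v_j|^2<0\quad\text{in }D_j.\tag{3.8}
$$

Now (3.5) and (3.6) prove a), the exceptional point being the origin. Thus $u_*$ is the minimizer for the load $\rho=-\operatorname{div}L\nabla u_*$.

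On $B(x_j,2r_j)$ we have $\nabla(u_*+E_j)=\nabla\bar u+t_j^2\nabla w$. For $|y|\le1+\delta$ this equals $\xi_j$. For $1+\delta\le|y|\le2$, its projection has norm below one by (3.5), because $n:\nabla w\le-2\delta$. The same holds in the rest of $D_j$, where $\psi=\sigma_j^2$ and $|\nabla(v_j+E_j)|\le Ct_j$. So within $D_j$, the function $u_*+E_j$ is regular and its active set is $A_j$.

**Step 3: nothing else is active.** Let $k\ge k_0$. We claim that $|\Pi\nabla(u_*+E_{k+1})|<1$ a.e. outside $D_{k+1}$. There are four regions to check.

- *In $D_j$ with $j\le k$.* We have $|\nabla(v_j+E_{k+1})|\le Ct_j$, so (3.5) gives the claim for $|y|\ge1+2\delta$. For $|y|<1+2\delta$ we have $n:\nabla(v_j+E_{k+1})\le-\delta t_j$. This follows from (3.7) with Lemma 3.2 b) if $j=k$, and with Lemma 3.2 a), d) if $j<k$. So (3.5) applies again.
- *In $D_j$ with $j\ge k+2$.* Combine (3.5), (3.8) and Lemma 3.2 c).
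- *Outside all $D_j$, for $0<|x|<|x_{k^2}|$.* Combine (3.5) and Lemma 3.2 c).
- *Outside all $D_j$, for $|x|\ge|x_{k^2}|$.* Here $\psi\ge e^{-2k}$ and $|\nabla E_{k+1}|\le Ce^{-3k}$, so (3.6) applies.

**Step 4: the Newton sequence.** Let $u$ be regular with active set $A_k$ and $\nabla u=\xi_k$ on $A_k$. There we have $\nabla u_*=\xi_k-\nabla E_k$. By (2.1), the equation for $\mathcal N(u)-u_*$ is exactly (3.4). Hence $\mathcal N(u)=u_*+E_{k+1}$.

Choose $\hat\zeta_k\in C_c^\infty(\hat D_k)$ by rescaling a fixed cut-off that equals one on the concentric ball of half the radius. Define the starting points

$$
u_0^{(k)}=u_*+\hat\zeta_k\,(E_k-E_k(x_k)).
$$

By Step 2 and (3.6), $u_0^{(k)}$ is regular with active set $A_k$. By (3.3), it converges to $u_*$ with all derivatives as $k\to\infty$, and $\|u_0^{(k)}-u_*\|$ is comparable to $t_k\ell_k^{d/2}$.

By Steps 2 and 3, its Newton iterates are $u_*+E_{k+1}$, $u_*+E_{k+2}$, and so on. By Lemma 3.2 d), the first error quotient is comparable to $\varepsilon^{d/2}$ and all later ones are comparable to $\varepsilon^d$. This proves b).

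**Step 5: sufficient decrease.** Let $u=u_*+E$ be an iterate with active set $A_k$, and put $Q=\int L\nabla E:\nabla E$. On $A_k$ we have $|\Pi\nabla u|-1\le Ct_k^2$ and $|\nabla E|\ge t_k/2$. Therefore

$$
F(u)-F(u_*)=(\tfrac12+o(1))Q,\qquad f'(u)E=(1+o(1))Q .
$$

The next error has norm $o(1)\|E\|$. Thus both $F(u+\delta u)-F(u)$ and $\lambda_u(\delta u)=\frac12f'(u)\delta u$ equal $-(\frac12+o(1))Q$. This proves c). ∎

*Remark.* By Lemma 3.2 a), the iterates even converge in $W^{1,\infty}$. Higher integrability of the iterates, strict complementarity almost everywhere and smooth data are therefore not sufficient for superlinear convergence, even in combination.

## 4. Linear Convergence for Arbitrary Loads

The solution in Theorem 3.3 was designed for the purpose. We now show that, for starting points close in $X$, no such design is needed. In this section we consider (M). Scalar functions are identified with the first component of vector fields, and vectors with the first row of matrices.

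### 4.1. A Self-Similar Newton Sequence

We begin on $\mathbb R^d$ with zero load and allow intermediate weights.

**Lemma 4.1.** *There are $s\in C_c^\infty(\mathbb R^d)$, an open ellipsoid $K$, a rotation $Q$ with $Qe_1\ne e_1$, and $\tau\in(0,1)$, such that the decaying solution of $\Delta z=\partial_1s$ satisfies:*

a) *$\nabla z=Qe_1$ in $K$, and $|\nabla z|<1$ outside $\bar K$.*

b) *The function $s/(\kappa(1-\partial_1z))$ takes values in $[0,1)$ and is positive on $\bar K$.*

c) *$\tau Q\operatorname{supp}s\subset K$.*

*These objects can be chosen such that $\tau\to1$ as $\kappa\to\infty$.*

*Proof.* We use a classical fact [4, 13]. For each $N\in(0,1)$ there is a centered spheroid $\mathcal E_N$ with axis $e_1$ such that the decaying solution of $\Delta z=\partial_11_{\mathcal E_N}$ has gradient $Ne_1$ in $\mathcal E_N$. The outer trace of this gradient is $Ne_1-\omega_1\omega$, where $\omega$ is the unit normal.

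Fix $\eta\in(0,\frac12)$. Average the functions $1_{t\mathcal E_N}$ against a smooth probability density that is positive exactly for $t\in(1-\eta,1)$. This gives $s_N\in C_c^\infty$, positive in $\mathcal E_N$. On $(1-\eta)\mathcal E_N$ we have $s_N=1$, and the corresponding gradient is $Ne_1$.

*Arbitrary $\kappa$.* Let $s^0=a\,(2s_{1/4}-s_{1/2}(\cdot/r))$, with $r$ so small that the second term is supported where $s_{1/4}=1$. Let $z^0$ be its potential. Then $0\le s^0/a\le2$, and on some ball $B$ around the origin we have $s^0=a$ and $\nabla z^0=0$. Choose $a$ with the sign of $\kappa$ and so small that $|\nabla z^0|\le\frac12$ and $4|a|<|\kappa|$.

Let $w=x_2(1-\sigma(|x|)^2)$, where $\sigma$ rises from $0$ to $1$ as a fixed smooth non-decreasing function of $\Lambda^{-1}\log(|x|/r')$, and $\sigma=1$ for $|x|\ge r'$. Let $K$ be the interior of the ball $\{\sigma=0\}$. For large $\Lambda$, Lemma 2.2 gives $|\nabla w|<1$ outside $\bar K$. Also $\nabla w=e_2$ in $K$ and $|\partial_1w|\le\frac12$. Moreover,

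$$
|\Delta w|\le\frac{C|x_2|}{\Lambda|x|^2},\qquad\text{hence}\qquad\int_{\mathbb R}|\Delta w|\,dx_1\le\frac C\Lambda .
$$

Put $\tilde w=w-\frac12w(\cdot-3r'e_1)-\frac12w(\cdot+3r'e_1)$, with $r'$ so small that $\tilde w$ is supported in $B$. Its integrals along lines parallel to $e_1$ vanish. So $s^1=\int_{-\infty}^{x_1}\Delta\tilde w\,dx_1$ is supported in $B$, and $|s^1|\le|a|/2$ for large $\Lambda$. Then $s=s^0+s^1$ and $z=z^0+\tilde w$ satisfy a) and b) with $Qe_1=e_2$. Property c) holds for small $\tau$.

*Large $\kappa$.* Let $\mathcal E=\mathcal E_{1/2}$ and $s^0=2s_{1/2}$. The field of $2\cdot1_{\mathcal E}$ has outer trace of modulus one. By the maximum principle its modulus is less than one outside $\bar{\mathcal E}$. Thus $\nabla z^0=e_1$ on $(1-\eta)\bar{\mathcal E}$, and $|\nabla z^0|<1$ elsewhere.

Let $Q$ be a small rotation in the $(x_1,x_2)$-plane, and let $\chi\in C_c^\infty(\mathcal E)$ equal one on $(1-\eta/2)\mathcal E$. Set

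$$
\zeta=\chi\int_0^{x_1}(z^0\circ Q^{-1}-z^0)\,dx_1,\qquad z=z^0+\partial_1\zeta,\qquad s=s^0+\Delta\zeta .
$$

Then $z=z^0\circ Q^{-1}$ on $(1-\eta/2)\mathcal E$, and $\zeta\to0$ in $C^2$ as $Q\to\mathrm{id}$. For a small angle, a) therefore holds with $K=(1-\eta)Q\mathcal E$. We also have $s>0$ in $\mathcal E$ and $\partial_1z<1$ everywhere. Hence b) holds for all large $\kappa$, and c) holds with $\tau=1-2\eta$. Since $\eta$ is arbitrary, the last claim follows. ∎

Put $\theta=\tau^{d/2}$ and

$$
z_k=\tau^kz\big((\tau Q)^{-k}\cdot\big),\quad s_k=s\big((\tau Q)^{-k}\cdot\big),\quad K_k=(\tau Q)^kK,\quad n_k=Q^ke_1 .
$$

Then $\|\nabla z_k\|_{L^2}=\theta^k\|\nabla z\|_{L^2}$. We have $\nabla z_k=n_{k+1}$ in $K_k$ and $\operatorname{supp}s_{k+1}\subset K_k$.

Let $\zeta\in C_c^\infty(K_{k+1})$ be small in $C^2$, and write $n=n_{k+1}$. Define

$$
\tilde z=z_{k+1}+\partial_n\zeta,\qquad\beta=\frac{s_{k+1}+\Delta\zeta}{\kappa(1-\partial_n\tilde z)}\in C_c^\infty(K_k,[0,1]).\tag{4.1}
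$$

The field $\nabla\tilde z-\kappa\beta(1-\partial_n\tilde z)n$ is divergence free. By (2.1), $\tilde z$ is therefore the Newton step from $z_k$ with weight $\beta$ on $K_k$.

### 4.2. Removing the Intermediate Weights

An arbitrarily small perturbation of an iterate can imitate any such weight. For a field $q$, let

$$
\|q\|_*=\sup\Big\{\int q:\nabla\varphi\,dx\ :\ \|\nabla\varphi\|_{L^2(\mathbb R^d)}\le1\Big\}.
$$

**Lemma 4.2.** *Let $K$ be bounded and open, let $n,n'$ be unit vectors, and let $\beta\in C_c^\infty(K,[0,1])$ and $G\in C^\infty(\bar K,\mathbb R^d)$. For every $\eta>0$ there is $\zeta\in C_c^\infty(K)$ with $\|\zeta\|_{C^2}\le\eta$ such that*

$$
\big\|1_K\big(\Sigma(\xi,G)-G+\kappa\beta(1-n\cdot G)n\big)\big\|_*\le\eta
$$

*for all $\xi$ in an $L^2(K)$-neighborhood of $n+\nabla\partial_{n'}\zeta$, whichever weights are used in $\Sigma(\xi,G)$.*

*Proof.* We first find a set $A\subset K$ for which $\|(1_A-\beta)(1-n\cdot G)n\|_*$ is as small as we like. By approximation, we may assume that $\beta$ and $G$ are constant on finitely many cubes and that $\beta=0$ elsewhere. Take a unit vector $\omega\perp n$, and let $A$ consist of the points where the fractional part of $l\,x\cdot\omega$ is less than $\beta$.

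On each cube $D$, the function $1_A-\beta$ is a periodic function of $l\,x\cdot\omega$ with mean zero. Approximate it in $L^2$ by a trigonometric polynomial. For $j\neq0$, Plancherel's theorem gives $\|1_De^{2\pi ijl\,x\cdot\omega}n\|_*\to0$ as $l\to\infty$, because the directions of the frequencies concentrate at $\pm\omega\perp n$. So a large $l$ provides $A$.

Next, approximate $A$ and $K\setminus A$ in measure by finitely many disjoint balls in $K$. On each ball, take a cut-off times a quadratic polynomial $q$ with $\partial_n\partial_{n'}q=\pm1$. This gives $\zeta_0\in C_c^\infty(K)$ such that, outside a set $Y$ of arbitrarily small measure, $\partial_n\partial_{n'}\zeta_0$ equals $1$ on $A$ and $-1$ on $K\setminus A$.

Let $\xi_t=n+t\nabla\partial_{n'}\zeta_0$. Outside $Y$ we have $|\xi_t|^2=1\pm2t+O(t^2)$. For small $t>0$, the active set of $\xi_t$ outside $Y$ is therefore $A\setminus Y$, and on $K\setminus Y$,

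$$
\Sigma(\xi_t,G)=G-\kappa1_A(1-n\cdot G)n+O(t).
$$

The function $\Sigma(\cdot,G)$ is bounded, and it is continuous away from the unit sphere. The claim follows with $\zeta=t\zeta_0$. ∎

### 4.3. The Local Rate of Convergence

**Theorem 4.3.** *Consider (M). Suppose that $r^{-d}\int_{B(x_0,r)}|\nabla u_*|^2\to0$ as $r\to0$ at some $x_0\in\Omega$. If $c>0$, suppose also that every component of $u_*$ is bounded away from zero near $x_0$. Then there are $\varphi_l\in C_c^\infty(\Omega,\mathbb R^m)\setminus\{0\}$ with $|\nabla\varphi_l|\le2$ and $\|\varphi_l\|\to0$ such that*

$$
\lim_{l\to\infty}\frac{\|\mathcal N^k(u_*+\varphi_l)-u_*\|}{\|\varphi_l\|}=\theta^k\qquad\text{for every }k\in\mathbb N .
$$

*Here $\theta=\theta(\kappa,d)>0$, and $\theta\to1$ as $\kappa\to\infty$. If $\kappa>0$, then for fixed $k$ and $\gamma$ and large $l$, the first $k$ steps satisfy (1.1).*

*Remark.* Let $m=1$ and $\rho\in L^\infty$. By difference quotients and De Giorgi's theorem [6, Chapter 8], $u_*\in C^1(\Omega)\cap C(\bar\Omega)$. The hypotheses then hold at an interior maximum of $|u_*|$, except in the case $c>0$ and $u_*=0$. The same applies to the vector-valued load of [16, Section 6], because by uniqueness the three components of $u_*$ coincide.

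*Proof.* Let $T_rv(y)=v(x_0+ry)/r$, with $v$ extended by zero. Call a tuple $(v_0,\dots,v_k)$ *attainable* if there are $\varphi_r\in C_c^\infty(\Omega,\mathbb R^m)$ with $|\nabla\varphi_r|\le2$ such that

$$
\nabla T_r\big(\mathcal N^j(u_*+\varphi_r)-u_*\big)\to\nabla v_j\quad\text{in }L^2(\mathbb R^d)\text{ as }r\to0,\qquad0\le j\le k.
$$

By a diagonal argument, it suffices to achieve this up to an arbitrarily small error.

We show by induction that $(z_0,\dots,z_{k-1},z_k+\partial_{n_k}\zeta)$ is attainable for all $\zeta\in C_c^\infty(K_k)$ that are small in $C^2$. For $k=0$, cut the function off at infinity.

For the inductive step, let $\tilde z$ and $\beta$ be as in (4.1), and let $\eta>0$ be small. Apply Lemma 4.2 on $K_k$ with $G=\nabla\tilde z$, $n=n_{k+1}$ and $n'=n_k$, and call the resulting function $\zeta'$. By induction, the tuple ending in $v=z_k+\partial_{n_k}\zeta'$ is attainable. Let $u_r$ be the corresponding $k$-th iterate, and put

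$$
\xi_r=\nabla T_ru_r,\qquad\xi_r^*=\nabla T_ru_*,\qquad\Phi_r=\Sigma(\xi_r,\xi_r^*+\nabla\tilde z)-W'(\xi_r^*).
$$

Then $\xi_r^*\to0$ in $L^2_{\rm loc}$ and $\xi_r-\xi_r^*\to\nabla v$ in $L^2$. We also have $|\Phi_r|\le C(|\xi_r-\xi_r^*|+|\nabla\tilde z|)$.

Outside $\bar K_k$ we have $|\nabla v|<1$. So $\Phi_r\to\nabla\tilde z$ in $L^2(\mathbb R^d\setminus K_k)$ by dominated convergence. Inside $K_k$, Lemma 4.2 applies. Since $\nabla\tilde z-\kappa\beta(1-\partial_n\tilde z)n$ is divergence free, we obtain $\limsup_{r\to0}\|\Phi_r\|_*\le\eta$.

Choose $\hat z\in C_c^\infty$ with $\|\nabla(\hat z-\tilde z)\|_{L^2}\le\eta$. For small $r$, the subgradient $\rho+\operatorname{div}W'(\nabla u_*)\in\partial g(u_*)$ also belongs to $\partial g(u_*+T_r^{-1}\hat z)$. This is trivial for $c=0$, and for $c>0$ no component changes sign. Lemma 2.1 gives

$$
\limsup_{r\to0}\|\nabla T_r(\mathcal N(u_r)-u_*)-\nabla\tilde z\|_{L^2}\le C\eta .
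$$

This closes the induction. Taking $\zeta=0$ and a diagonal sequence in $k$ proves the asserted limits.

Now let $\kappa>0$. The second order Taylor polynomials of $\max(|\xi|-1,0)^2$ are non-negative. Hence

$$
F(u+\delta u)-F(u)-\lambda_u(\delta u)\le C\int_\Omega\min\big\{|\nabla\delta u|^2,\ \max(|\nabla(u+\delta u)|-1,0)^2\big\}\,dx .
$$

Along our iterates the right-hand side is $o(r^d)$, because $|\nabla z_j|\le1$. On the other hand, $\lambda_u(\delta u)\le-\frac12\|\delta u\|^2$, and $r^{-d}\|\delta u\|^2$ has a positive limit. This proves (1.1). ∎

### 4.4. Single Newton Sequences in the Plane

In Theorem 4.3, the starting point depends on the number of steps. In two dimensions we can remove this dependence. Call the method *locally linearly convergent* if there are $C>0$ and $q<1$ such that

$$
\|\mathcal N^k(u)-u_*\|\le Cq^k\|u-u_*\|\quad\text{for all }k\text{ and all }u\text{ near }u_*.\tag{4.2}
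$$

For $-\frac12<\kappa<1$ this always holds with $q=|\kappa|/\min(1,1+\kappa)$, because any two Hessians differ by at most $|\kappa|$.

**Theorem 4.4.** *Consider (M) with $d=2$, $m=1$, $c=0$ and any $\rho\in C^\infty(\bar\Omega)$. If (4.2) holds, then every neighborhood of $u_*$ contains a starting point $u_0$ with*

$$
\limsup_{k\to\infty}\|\mathcal N^k(u_0)-u_*\|^{1/k}\ge\theta .
$$

*Proof.* We use one planar fact. A non-constant solution of $\operatorname{div}(M\nabla v)=0$ in a planar domain, with $M$ measurable, symmetric and uniformly elliptic, is locally the real part of a non-constant quasiregular map. Hence $\nabla v\neq0$ a.e. [1]. We also note that if $\nabla v\ne0$ a.e. on a set, then $u+tv$ is regular on that set for almost every $t$, by Fubini's theorem.

**Step 1: absorbing a background.** Fix a centered disc $B\supset\operatorname{supp}s$, and $\chi\in C_c^\infty(\{s\ne0\})$ with $\chi=1$ near $\bar K$. For smooth $b$, let $\zeta_b=-\chi\int_0^{x_1}(b-b(0))\,dx_1$. By Lemma 4.1 there is $\varepsilon>0$ with the following two properties.

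First, $|\nabla z|<1-3\varepsilon$ outside $B$. Second, suppose that $|t-1|\le\varepsilon$ and $|\nabla b|,|\nabla^2b|\le3\varepsilon$ in $B$. Then parts a) and b) of Lemma 4.1 hold in $B$ with $z+b+\partial_1\zeta_b$ in place of $z$ and $ts+\Delta\zeta_b$ in place of $s$.

Let the origin be a critical point of $u_*$. We work in a disc around it in which $|\nabla u_*|\le\varepsilon$. There $-\Delta u_*=\rho$, so $u_*$ is smooth.

**Step 2: the invariant.** A *stage* consists of numbers $R,a>0$, harmonic functions $h_k$ on $B_R$ with $|\nabla h_k|\le\varepsilon-a$, and an open ball $U\subset X$ on which (4.2) holds. We require that $U$ contains a function equal to $u_*$ on $B_R$, and that

$$
\sum_{k\ge1}\ \sup_{u\in U}\|\nabla(\mathcal N^k(u)-u_*-h_k)\|_{L^2(B_R)}\le\frac{aR}{16}.\tag{4.3}
$$

By (4.2), every small ball around $u_*$ gives a stage with $a=\varepsilon$ and $h_k=0$.

Given a stage and $\theta'<\theta$, we will construct a new stage with $\bar U'\subset U$ such that $\|\mathcal N^{k'}(u)-u_*\|\ge\theta'^{\,k'}$ on $U'$, for an arbitrarily large $k'$. Repeating this with $\theta'\to\theta$, any point in the intersection of the nested balls proves the theorem.

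**Step 3: inserting the self-similar sequence.** From now on, $z_k$, $s_k$ and $K_k$ denote the copies scaled by a small factor $r$ and centered at a point $\bar x$ with $|\bar x|=R/4$. The scaling preserves the size of gradients.

We construct functions $v_k\in X$ and radii $R_k\ge R/2$ with these properties:

1. $\nabla v_k=n_{k+1}$ in $K_k$, $|\nabla v_k|<1$ in $B_{R_k}\setminus\bar K_k$, and $v_k$ is regular outside $K_k$.
2. For all small $\zeta\in C_c^\infty(K_k)$ and all $\eta>0$, there is a ball in $U$, centered at a function equal to $v_0$ outside $K_0$, from which the iterates $0,\dots,k$ stay $\eta$-close to $v_0,\dots,v_{k-1},v_k+\partial_{n_k}\zeta$.

To obtain $v_0$, take a function in $U$ that equals $u_*$ on $B_R$. Make it regular by adding a generic small multiple of the distance function to $\partial\Omega\cup\bar B_R$. Then add $z_0$, cut off at a large fixed multiple of $r$, and the correction of Step 1 for $b=u_*$. For small $r$, both properties hold with the radius $R$.

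Given $v_k$, write $n=n_{k+1}$. For $0\le t\le2$, let $v^t\in X$ solve

$$
-\operatorname{div}\big(\Sigma(\nabla v_k,\nabla v^t)-ts_{k+1}n\big)=\rho,
$$

with weight zero on $K_k$. The function $v^0$ is a limit of iterates $\mathcal N^{k+1}(u)$ with $u\in U$. This follows from property 2, Lemma 4.2 with $\beta=0$, dominated convergence outside $K_k$, and Lemma 2.1.

Consequently, the function $h=v^t-u_*-tz_{k+1}-h_{k+1}$ satisfies $\|\nabla h\|_{L^2(B_R)}\le d_{k+1}$. Here $d_{k+1}$ is the corresponding term of (4.3) plus $Cr\theta^{k+1}$. For small $r$ we have $\sum_k d_k\le aR/8$. Since $h$ is harmonic in $B_{R_k}$, the mean value property gives

$$
|\nabla h|\le a/4\ \text{ in }B_{R_{k+1}},\qquad R_{k+1}:=R_k-4d_{k+1}/a\ \ge R/2 .\tag{4.4}
$$

For $t$ near one, the background $b=v^t-z_{k+1}$ therefore has $|\nabla b|\le3\varepsilon$ in $B_{R_{k+1}}$. After rescaling to $B$, its second derivatives are also at most $3\varepsilon$. This holds for $r$ small, independently of $k$, by interior estimates for $h+h_{k+1}$.

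Let $\zeta_b$ be the rescaled correction of Step 1, and set $v_{k+1}=v^t+\partial_n\zeta_b$. As in (4.1), $v_{k+1}$ and its small perturbations $v_{k+1}+\partial_n\zeta$ are Newton steps from $v_k$ with weights in $C_c^\infty(K_k,[0,1])$. Property 2 follows from Lemmas 4.2 and 2.1 in the same way as for $v^0$.

It remains to ensure regularity outside $B_{R/2}$. We have $v^t=v^0+t\dot v$, where $\dot v$ solves a homogeneous elliptic equation in $\Omega\setminus\bar B(\bar x,R/8)$. It is not constant there. Otherwise Green's formula would contradict

$$
\int_{B(\bar x,R/6)}(n\cdot x)\,\Delta\dot v\,dx=-\int s_{k+1}\,dx\ne0 .
$$

So almost every $t$ near one gives property 1.

**Step 4: the new stage.** We have $\|v_k-u_*\|\ge(1-\varepsilon)|K_k|^{1/2}\ge C^{-1}r\theta^k$. This exceeds $2\theta'^{\,k}$ for all large $k$.

Set $R'=R/8$ and $a'=a/2$. Let $h_k'=v_k-u_*$ for $k\le k'$ and $h_k'=0$ for $k>k'$. These functions are harmonic in $B_{R'}$. For small $r$ we have $|\nabla z_k|\le a/8$ there, so (4.4) gives $|\nabla h_k'|\le\varepsilon-a'$.

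By (4.2), the terms with $k>k'$ in (4.3) contribute at most $a'R'/32$ if $k'$ is large. Property 2, with $\zeta=0$ and $\eta$ small, then provides the ball $U'$. ∎

## 5. Consequences for Discretizations

Let $X_h\subset X$ be finite-dimensional subspaces with $\operatorname{dist}(v,X_h)\to0$ as $h\to0$ for every $v\in X$. Let $u_{h,*}$ be the discrete minimizer, and let $u_{h,k}$ be the discrete Newton iterates.

**Corollary 5.1.** *Take the data and any starting point $u_0$ from Theorem 3.3, and let $u_{h,0}\to u_0$ in $X$. Let $k_h(\epsilon)$ be the first $k$ with $\|u_{h,k}-u_{h,*}\|\le\epsilon$. Then, for every $\epsilon>0$,*

$$
\liminf_{h\to0}k_h(\epsilon)\ge\frac{\log(\|u_0-u_*\|/\epsilon)}{\log(1/\theta_0)} .
$$

*Proof.* Céa's lemma gives $u_{h,*}\to u_*$. Suppose that $u_{h,k}\to u_k$. Since $u_k$ is regular, $\Sigma(\nabla u_{h,k},\nabla u_{k+1})\to\Sigma(\nabla u_k,\nabla u_{k+1})$ in $L^2$. Coercivity and the approximation property then give $u_{h,k+1}\to u_{k+1}$. So for each $k$, the discrete error tends to $\|u_k-u_*\|\ge\theta_0^k\|u_0-u_*\|$. ∎

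The mesh-independence principle of Hintermüller and Ulbrich [11] provides, for the problems it covers, any prescribed linear rate on a fixed neighborhood and for all sufficiently fine meshes. Corollary 5.1 shows that no such principle holds for (M) or (P), even with smooth data and neighborhoods taken in $C^\infty$.

## 6. Conclusion

For laws with a kink in the gradient variable, the norm gap reflects an actual loss of superlinear convergence. Smoothness of the data and of the starting point does not prevent this loss. For the scalar model problem, no choice of bounded load prevents it for starting points close in $X$. The sufficient decrease criterion does not detect the effect, so the semi-smoothness assumption of [16] cannot be dropped for their model functional.

These are worst-case results, and they are compatible with the fast convergence observed on a given mesh. Two questions remain open. The first is whether Theorem 4.4 holds for $d\ge3$; our proof uses planar unique continuation. The second is whether superlinear convergence returns if one assumes both a non-degenerate free boundary and a starting point close in $C^2$.
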